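# Prioritized optimization by Nash games: a global continuum for convex costs, and the optimal order of efficiency of a territory splitting

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the prioritized method of Désidéri and Duvigneau, a continuum of Nash equilibria starts from a Pareto-optimal point of the primary cost functions and reduces the secondary ones. Their theorem holds for a small continuation parameter $\varepsilon$ and assumes that the continuum is smooth. We prove a global and quantitative version, for a modified game.

Suppose that the costs, once the constraints are eliminated, are $C^2$ and strongly convex with bounded Hessians. Then, for any orthogonal splitting that satisfies their non-stationarity condition, a suitable convexity fix and schedule of weights yield a unique $C^1$ continuum. Every secondary cost decreases along it until that condition nearly fails.

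We then consider a regular branch of Pareto-optimal points, convex or not, along which the constraints define a graph. A fixed territory of at most $p$ variables can be chosen so that, for large $p$, the optimality gap of the (local) equilibria is uniformly $O(p^{-2})$ for $C^2$ data, and geometrically small for analytic data. For $C^{p+2}$ data, it can be made $O(\varepsilon^{2p+2})$ as $\varepsilon\to0$. In the worst case, no game with a fixed linear splitting and a quadratic convexity fix improves these three orders.

**Key-words:** multi-objective optimization, Nash game, territory splitting, Pareto front, lower bounds

**Overview:** Section 1 recalls the known result and states the hypotheses. Section 2 defines the game and shows that its optimality gap is equivalent to the squared distance from one curve to the territory of the second player. Section 3 constructs the global continuum (Theorem 1). Section 4 adapts the territory to the Pareto front (Theorem 2), and Section 5 proves the corresponding lower bounds (Theorem 3).

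## 1 Introduction and hypotheses

We consider primary cost functions $f_1,\dots,f_m$, secondary cost functions $f_{m+1},\dots,f_M$, and constraints $c(x)=0\in\mathbb R^K$, all of class $C^2$. The design space is $\mathbb R^n$, or any real Hilbert space, so that statements about large $p$ are not consequences of finite dimension. A Pareto-optimal point $x_A^\star$ of the primary costs is given, and all costs are normalized to 1 there.

Désidéri and Duvigneau [1, 2], building on [3, 4], represent the primary costs by a steering function and divide the variables between two virtual players. Player B receives $p$ eigenmodes of a reduced Hessian. Suppose that the partial gradients of the secondary costs on this territory are not Pareto-stationary. They show that equilibria exist for small $\varepsilon$, that the primary steering function is $1+O(\varepsilon^2)$, and that each secondary cost has a negative derivative at $\varepsilon=0$. Smooth dependence on $\varepsilon$ is one of their hypotheses. We know of no stronger published theorem for this method.

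**Elimination of the constraints.** Let $N$ be the span of the constraint gradients at $x_A^\star$, and let $T=N^\perp$.

**Hypothesis 1.** *The constraint gradients at $x_A^\star$ are independent. The feasible designs under consideration form a graph*
$$X(y)=x_A^\star+y+\psi(y),\qquad y\in\mathcal O,$$
*where $\mathcal O\subseteq T$ is open, $0\in\mathcal O$, and $\psi:\mathcal O\to N$ is as smooth as $c$, with $\psi(0)=0$.*

The implicit function theorem provides such a graph near $x_A^\star$. For affine constraints, $\mathcal O=T$ and $\psi=0$. From now on, $f(y)$ stands for $f(X(y))$, and derivatives are taken in $T$.

**Hypothesis 2.** *The primary steering function $f_A$ is $C^2$, with $f_A(0)=1$ and $\nabla f_A(0)=0$. The Hessian $H=\nabla^2f_A(0)$ is coercive.*

The augmented function $f_A^+$ of [1] satisfies this hypothesis when its convexity-fix constant is large enough. The plain weighted sum of the primary costs satisfies it under the second-order sufficient condition.

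**Secondary cost functions.** Let $\Sigma$ be the unit simplex of weights $(a_j)_{j>m}$. Put $g_j=\nabla f_j(0)$ and $\Gamma=\max_{j>m}\|g_j\|$. For a closed subspace $V\subseteq T$ with orthogonal projector $P_V$, define
$$\theta_V(y)=\min_{a\in\Sigma}\Big\|P_V\sum_{j>m}a_j\nabla f_j(y)\Big\|.$$
The non-stationarity condition of [1] reads $\theta_V(0)>0$, and it implies $\theta_T(0)>0$.

When $\theta_T(0)>0$, let $\omega^\star=\sum\alpha_j^\star g_j$ be the element of the convex hull of the $g_j$ that has minimum norm for the scalar product $(\cdot,H^{-1}\cdot)$. The basic property of the Multiple-Gradient Descent Algorithm (MGDA) [3] gives
$$(g_j,H^{-1}\omega^\star)\ \ge\ \sigma:=(\omega^\star,H^{-1}\omega^\star)>0\qquad(j>m).\tag{1}$$

**Definition 1 (Schedule and regular branch).** A *schedule* is a $C^1$ map $\alpha:[0,\varepsilon_1]\to\Sigma$, where $0<\varepsilon_1\le1$. It defines
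$$F_\varepsilon=(1-\varepsilon)f_A+\varepsilon\sum_{j>m}\alpha_j(\varepsilon)f_j .$$
A *regular branch* is a continuous path $y_\varepsilon\in\mathcal O$, $0\le\varepsilon\le\varepsilon_1$, such that $y_0=0$, $\nabla F_\varepsilon(y_\varepsilon)=0$, and $\nabla^2F_\varepsilon(y_\varepsilon)$ is coercive.

By the implicit function theorem, a regular branch exists if $\varepsilon_1$ is small. It is $C^1$. It is $C^k$ if the data (costs, constraints and schedule) are $C^{k+1}$, and analytic if they are analytic.

By compactness, there are constants $0<\mu\le L$ and $r\in(0,\infty]$ such that the ball $\mathcal B_\varepsilon$ of center $y_\varepsilon$ and radius $r$ lies in $\mathcal O$, and
$$\mu I\le\nabla^2F_\varepsilon\le LI,\qquad\|\nabla^2f_A\|\le L\qquad\text{on }\mathcal B_\varepsilon.\tag{2}$$
We put $\kappa=L/\mu$.

We speak of the **convex case** when $\mathcal O=T$ and the Hessians of $f_A$ and of the secondary costs lie between $\mu I$ and $LI$ everywhere. Every schedule then has a regular branch, with $r=\infty$.

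**Definition 2 (Gap and excess loss).** For $y\in\mathcal B_\varepsilon$, let
$$G_\varepsilon(y)=F_\varepsilon(y)-F_\varepsilon(y_\varepsilon),$$
$$E(y)=f_A(y)-\inf\{f_A(z):z\in\mathcal B_\varepsilon,\ f_j(z)\le f_j(y)\ \ \forall j>m\}.$$

Thus $E$ is the part of the primary loss that could be recovered without increasing any secondary cost. Each $z$ in the infimum satisfies $(1-\varepsilon)(f_A(y)-f_A(z))\le F_\varepsilon(y)-F_\varepsilon(z)$. Hence
$$0\le(1-\varepsilon)E(y)\le G_\varepsilon(y).\tag{3}$$

The points of the branch are locally Pareto-optimal for $(f_A,f_{m+1},\dots,f_M)$. If $f_A$ is the plain weighted sum, they are also locally Pareto-optimal for the $M$ original costs. If $f_A$ includes the fix of [1], efficiency refers to that augmented function.

**Position of the problem.** Two questions are left open in [1, 2]. The first is how far the continuum can be followed while all secondary costs decrease. The second is how close to the Pareto front a territory of $p$ variables can keep it. Nash equilibria are generically inefficient [5], and the splitting of [1] can have an excess loss of the same order as the loss itself (Test-case 1 below).

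Several of our tools come from elsewhere. Branches of Pareto points are the object of continuation methods [6, 7]. The two territories of Section 4 are analogues of the Lagrange and Taylor subspaces of the reduced basis method, whose local orders are due to Fink and Rheinboldt [8] and Porsching [9]. Global exponential convergence of Lagrange bases for linear coercive problems was proved in [10]. Conformal mapping is a classical way to use Taylor data outside their disc of convergence; see [11]. Proximal terms that make best replies contract, Céa's argument, and lower bounds by orthogonal bumps or Chebyshev polynomials are also standard devices.

## 2 Nash game with territory splitting: general framework

Fix a regular branch and a closed subspace $V\subseteq T$, the territory of Player B. Player A owns the orthogonal complement of $V$ and enforces the constraints. These determine the $N$-component of the design, so the effective strategy of Player A is a vector $u\in U_T=T\cap V^\perp$. Let $Q$ be the orthogonal projector of $T$ onto $U_T$, and fix
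$$\beta\ge4L\sqrt\kappa.\tag{4}$$

**Nash game.**

- *Strategy A:* for fixed $v$, minimize $f_A(u+v)+\frac\beta2\|u\|^2$ over $u\in U_T$.
- *Strategy B:* for fixed $u$, minimize $F_\varepsilon(u+v)$ over $v\in V$.

An equilibrium $\bar y_\varepsilon=\bar u+\bar v$ yields the feasible design $X(\bar y_\varepsilon)$.

This game differs from that of [1] in three ways. The convexity fix $\frac\beta2\|u\|^2$ is charged to Player A only. Player B evaluates the costs at the feasible point $X(u+v)$, which changes nothing for affine constraints. Finally, the secondary weights may vary with $\varepsilon$.

Outside the convex case, the strategies are restricted by
$$\|u-Qy_\varepsilon\|\le\frac r{2\sqrt\kappa},\qquad\|v-P_Vy_\varepsilon\|\le\frac r2,\tag{5}$$
so the equilibria are local. These bounds keep $u+v$ in $\mathcal B_\varepsilon$.

The following curve, which does not depend on $V$, governs the game:
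$$\gamma(\varepsilon)=y_\varepsilon+\beta^{-1}\nabla f_A(y_\varepsilon).$$
Put $\delta(\varepsilon)=\|Q\gamma(\varepsilon)\|=\operatorname{dist}(\gamma(\varepsilon),V)$, and call $\varepsilon$ *admissible* if $\delta(\varepsilon)<r/(4\sqrt\kappa)$. Since $\gamma(0)=0$, all small $\varepsilon$ are admissible. In the convex case, every $\varepsilon$ is admissible.

**Lemma 1.** *Let $C$ be self-adjoint with $\mu I\le C\le LI$, and let $\|A\|\le L$.*

*(i) If $P_VCh=0$, then $\|h\|\le\sqrt\kappa\,\|Qh\|$.*

*(ii) The operator $J=Q(I+\beta^{-1}A)+L^{-1}P_VC$ is invertible on $T$, and $\|J^{-1}\|\le2\kappa$.*

*Proof:* (i) We have $(Ch,h)=(Ch,Qh)\le(Ch,h)^{1/2}(CQh,Qh)^{1/2}$. Therefore $\mu\|h\|^2\le(Ch,h)\le L\|Qh\|^2$.

(ii) For $u\in U_T$, let $Su$ be the unique $h$ with $Qh=u$ and $P_VCh=0$. By (i), $\|S\|\le\sqrt\kappa$. Given $k\in T$, let $h_1\in V$ solve $P_VCh_1=LP_Vk$, so that $\|h_1\|\le\kappa\|P_Vk\|$. The equation $Jh=k$ is equivalent to
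$$h=Su+h_1,\qquad u+\beta^{-1}QASu=Qk-\beta^{-1}QAh_1 .$$
By (4), $\|\beta^{-1}QAS\|\le1/4$. So there is a unique solution $u$, and $\|u\|\le\frac43\|Qk\|+\frac13\sqrt\kappa\|P_Vk\|$. It follows that $\|h\|\le\frac43\kappa(\|Qk\|+\|P_Vk\|)\le2\kappa\|k\|$. ∎

**Proposition 1 (Existence, uniqueness and computation).** *For admissible $\varepsilon$, the game has exactly one equilibrium, and the bounds (5) are inactive there. Alternating best replies converge to it from any starting point, with contraction ratio at most $1/3$ per sweep.*

*Proof:* Write $u^\circ=Qy_\varepsilon$ and $v^\circ=P_Vy_\varepsilon$. By (2) and (4), each player's cost is strongly convex in that player's strategy. Hence the best replies $a(v)$ of Player A and $b(u)$ of Player B exist and are unique.

For Player B, comparison with the strategy $v^\circ$ gives
$$\tfrac\mu2\|u+b(u)-y_\varepsilon\|^2\le G_\varepsilon(u+b(u))\le G_\varepsilon(u+v^\circ)\le\tfrac L2\|u-u^\circ\|^2.\tag{6}$$
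Thus $\|b(u)-v^\circ\|\le\sqrt{\kappa-1}\,\|u-u^\circ\|<r/2$, and so $P_V\nabla F_\varepsilon(u+b(u))=0$. Subtract two such equations and apply Lemma 1(i), with $C$ the mean Hessian along the segment. This shows that $b$ is $\sqrt\kappa$-Lipschitz.

For Player A, stationarity means that $u$ is a fixed point of
$$\Phi_v(u)=-\beta^{-1}Q\nabla f_A(u+v).$$
This map is $1/(4\sqrt\kappa)$-Lipschitz in $u+v$, and $\Phi_{v^\circ}(u^\circ)=u^\circ-Q\gamma(\varepsilon)$. Under (5),
$$\|\Phi_v(u)-u^\circ\|\le\delta(\varepsilon)+\frac r{4\sqrt\kappa}<\frac r{2\sqrt\kappa}.$$
So $\Phi_v$ has an interior fixed point, which is $a(v)$. The Lipschitz constant of $a$ is at most $1/(4\sqrt\kappa-1)\le1/(3\sqrt\kappa)$.

Consequently $a\circ b$ is a contraction of ratio $1/3$ on the strategy set of Player A. Its fixed points correspond exactly to the equilibria. ∎

**Proposition 2 (Gap of the equilibrium).** *For admissible $\varepsilon$,*
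$$\|\bar y_\varepsilon-y_\varepsilon\|\le\tfrac43\sqrt\kappa\,\delta(\varepsilon),\qquad \tfrac\mu4\,\delta(\varepsilon)^2\le G_\varepsilon(\bar y_\varepsilon)\le L\,\delta(\varepsilon)^2 .\tag{7}$$
*In particular, $\bar y_0=0$.*

*Proof:* Let $h=\bar y_\varepsilon-y_\varepsilon$. Both points solve $P_V\nabla F_\varepsilon=0$, so Lemma 1(i) gives $\|h\|\le\sqrt\kappa\|Qh\|$. Moreover,
$$Qh+Q\gamma(\varepsilon)=\Phi_{\bar v}(\bar u)-\Phi_{v^\circ}(u^\circ),$$
and the right side has norm at most $\|h\|/(4\sqrt\kappa)\le\|Qh\|/4$. Hence $\frac45\delta\le\|Qh\|\le\frac43\delta$. The bounds on the gap now follow from (6). ∎

**Proposition 3 (Smoothness).** *The equilibrium is $C^1$ on the set of admissible $\varepsilon$, and*
$$\|\bar y_\varepsilon'-y_\varepsilon'\|\le2\kappa\big(\|Q\gamma'(\varepsilon)\|+\varpi(\delta(\varepsilon))\big).\tag{8}$$
*Here $\varpi$ is a function independent of $V$ and $\varepsilon$, with $\varpi(s)\to\varpi(0)=0$ as $s\to0$.*

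*Proof:* Within the bounds (5), the equilibrium is the unique zero of
$$\mathcal G(\varepsilon,y)=Q\big(y+\beta^{-1}\nabla f_A(y)\big)+L^{-1}P_V\nabla F_\varepsilon(y).$$
By Lemma 1(ii), $J=\partial_y\mathcal G$ is invertible. Since the bounds are inactive, the implicit function theorem gives $C^1$ dependence.

Now differentiate $\mathcal G(\varepsilon,\bar y_\varepsilon)=0$ and $\mathcal G(\varepsilon,y_\varepsilon)=Q\gamma(\varepsilon)$, and subtract:
$$J(\bar y)(\bar y'-y')=-Q\gamma'-[J(\bar y)-J(y)]\,y'-[\partial_\varepsilon\mathcal G(\bar y)-\partial_\varepsilon\mathcal G(y)].$$
The projectors have norm at most 1. So the brackets are controlled by the variations of $\nabla^2f_A$, $\nabla^2F_\varepsilon$ and $\partial_\varepsilon\nabla F_\varepsilon$ between $y_\varepsilon$ and $\bar y_\varepsilon$. These maps are continuous and the branch is compact, so their variations tend to 0 uniformly with $\|\bar y_\varepsilon-y_\varepsilon\|$. Lemma 1(ii) and (7) give (8). ∎

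## 3 A global continuum for an arbitrary splitting

The next theorem applies to any territory, including the eigenmode territory of [1]. It shows that, in the convex case, the secondary costs can be reduced for as long as the condition of [1] holds with a prescribed margin.

**Theorem 1 (Global continuum).** *Consider the convex case. Let $V$ be a closed subspace of $T$, let $0<\eta<\theta_V(0)$, and let $\beta\ge12\kappa^2L\Gamma/\eta$. There exist $\varepsilon_1<1$ and an analytic schedule on $[0,\varepsilon_1]$ whose unique equilibria form a $C^1$ continuum such that:*

*(i) $\bar y_0=0$ and $f_A(\bar y_\varepsilon)=1+O(\varepsilon^2)$;*

*(ii) $\frac d{d\varepsilon}f_j(\bar y_\varepsilon)<0$ for every $j>m$ and every $\varepsilon\in[0,\varepsilon_1]$;*

*(iii) $\theta_V(\bar y_{\varepsilon_1})<\eta$.*

*If $V=T$, the continuum is the regular branch itself, $\beta$ plays no role, and one may take $\alpha(0)=\alpha^\star$.*

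*Proof:* Since $\eta<\Gamma$, we have $\beta\ge4\kappa L$, and (4) holds.

For $w\in\mathbb R_+^{M-m}$, put $t=\sum w_j$ and give Player B the cost $F=(f_A+\sum w_jf_j)/(1+t)$. By Proposition 1, there is a unique equilibrium $y=y(w)$, characterized by
$$Q\big(\beta y+\nabla f_A(y)\big)=0,\qquad P_V\Big(\nabla f_A(y)+\sum w_j\nabla f_j(y)\Big)=0.\tag{9}$$
By Lemma 1(ii) and the implicit function theorem, it is $C^1$ in $w$. Write $\theta(w)=\theta_V(y(w))$.

*Step 1: a priori bounds.* The first equation gives $\|Qy\|\le(L/\beta)\|y\|$. With the second equation,
$$\mu\|y\|^2\le(\nabla F(y),Qy)-(\nabla F(0),y)\le(\Gamma+L\|y\|)\frac L\beta\|y\|+\Gamma\|y\|.$$
Since $L/\beta\le1/(4\kappa)$, we obtain $\|y\|\le2\Gamma/\mu$. Hence $\|\nabla f_A(y)\|\le2\kappa\Gamma$, and $\|\nabla f_j(y)\|\le3\kappa\Gamma$ for $j>m$. The second equation of (9) then yields
$$\theta(w)\le2\kappa\Gamma/t.\tag{10}$$

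*Step 2: a common descent direction in the space of weights.* Define the matrix
$$D_{ij}(w)=-\frac{\partial}{\partial w_j}f_i(y(w))\qquad(i,j>m).$$
It need not be symmetric. For $a\in\Sigma$, put
$$g=\sum a_j\nabla f_j(y),\qquad h=\sum a_j\frac{\partial y}{\partial w_j},\qquad C=(1+t)\nabla^2F(y).$$
Differentiating (9) gives $\|Qh\|\le(L/\beta)\|h\|$ and $P_VCh=-P_Vg$. In particular, $(1+t)L\|h\|\ge\|P_Vg\|$. Therefore
$$\begin{aligned}
a^tDa=-(g,h)&=(Ch,h)-(Ch,Qh)-(g,Qh)\\
&\ge\|h\|\Big[(1+t)\Big(\mu-\frac{L^2}\beta\Big)\|h\|-\frac{3\kappa\Gamma L}\beta\Big]\\
&\ge\frac{\|h\|}{2\kappa}\Big(\|P_Vg\|-\frac\eta2\Big).
\end{aligned}$$

Suppose that $\theta(w)>\eta/2$. Then $a^tDa>0$ for all $a\in\Sigma$. Hence $\min_{a'\in\Sigma}\max_{a\in\Sigma}a'^{\,t}Da>0$. By the minimax theorem, some $a\in\Sigma$ satisfies $D(w)a>0$ componentwise.

*Step 3: a path of weights.* By (10), the set $\mathcal K=\{w\ge0:\theta(w)\ge3\eta/4\}$ is compact. The condition $D(w)a>0$ is open in $w$ and convex in $a$. A smooth partition of unity therefore gives a smooth $\Sigma$-valued field $a(w)$, defined near $\mathcal K$, with $D(w)a(w)>0$ on $\mathcal K$.

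By choosing a cover in which only one set contains 0, we may prescribe any $a(0)\in\Sigma$ with $D(0)a(0)>0$. If $V=T$, then $D_{ij}(0)=(g_i,H^{-1}g_j)$, and $\alpha^\star$ qualifies by (1).

Solve $\dot w=a(w)$ with $w(0)=0$. The solution stays nonnegative, and $\sum w_j(t)=t$. By (10), there is a first time $t_1>0$ at which $\theta(w(t_1))=3\eta/4$. On $[0,t_1]$ we have $D(w)\dot w>0$.

*Step 4: an analytic schedule.* Replace $\dot w$ on $[0,t_1]$ by a Bernstein polynomial of high degree. This polynomial is $\Sigma$-valued, has the same value at 0, and is uniformly close to $\dot w$. Its primitive $\tilde w$ with $\tilde w(0)=0$ therefore satisfies $D(\tilde w)\dot{\tilde w}>0$ on $[0,t_1]$, and $\theta(\tilde w(t_1))<\eta$.

The polynomial $\tilde w(t)/t$ is $\Sigma$-valued as well. Put
$$t=\frac\varepsilon{1-\varepsilon},\qquad\alpha(\varepsilon)=\frac{\tilde w(t)}t,\qquad\varepsilon_1=\frac{t_1}{1+t_1}.$$
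Then $\bar y_\varepsilon=y(\tilde w(t))$, which proves (ii) and (iii). Statement (i) follows from Propositions 2 and 3 and from $\nabla f_A(0)=0$. If $V=T$, then $Q=0$, and (9) is the equation of the branch. ∎

## 4 Territories adapted to the Pareto front

### 4.1 Theory

We return to a general regular branch. By (7), a territory is efficient exactly when it stays close to the curve $\gamma$. This suggests two choices, each of dimension at most $p$.

**Definition 3 (Nodal and osculating territories).**
$$V_p^{\rm nod}=\operatorname{Sp}\Big(\gamma'(0),\ \gamma\big(\tfrac{\varepsilon_1}p\big),\dots,\gamma\big(\tfrac{(p-1)\varepsilon_1}p\big)\Big),$$
$$V_p^{\rm osc}=\operatorname{Sp}\big(\gamma'(0),\dots,\gamma^{(p)}(0)\big).$$

The first uses $p-1$ points of the branch. The second requires $C^{p+1}$ data but, for a given schedule and $\beta$, only derivatives at $x_A^\star$. Indeed, the Taylor coefficients $z_k$ of $y_\varepsilon$ are found recursively: $-Hz_k$ is the coefficient of $\varepsilon^k$ in $\nabla F_\varepsilon(\sum_{i<k}z_i\varepsilon^i)$.

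**Theorem 2 (Efficiency).** *Assume $\theta_T(0)>0$. Let $y_\varepsilon$ be a regular branch with $\alpha(0)=\alpha^\star$, and assume (4). The bounds below hold at every admissible $\varepsilon$.*

*(a) For either territory and every $p\ge1$,*
$$f_A(\bar y_\varepsilon)=1+\tfrac\sigma2\varepsilon^2+o(\varepsilon^2),\qquad\tfrac d{d\varepsilon}f_j(\bar y_\varepsilon)\big|_{\varepsilon=0}\le-\sigma\quad(j>m).$$

*(b) For $V_p^{\rm nod}$, with $\Lambda=\max\|\gamma'\|$,*
$$G_\varepsilon(\bar y_\varepsilon)\le L\Lambda^2/p^2 .$$
*In the convex case with a constant schedule on $[0,1]$, the right side is at most $16\kappa^3\Gamma^2/(\mu p^2)$.*

*(c) For $V_p^{\rm osc}$ and $C^{p+2}$ data, both $G_\varepsilon(\bar y_\varepsilon)$ and $E(\bar y_\varepsilon)$ are $O(\varepsilon^{2p+2})$. If $\gamma'(0),\dots,\gamma^{(p+1)}(0)$ are independent, the gap has exactly this order. In that case, every other territory of dimension $p$ has a gap at least a positive constant times $\varepsilon^{2p}$ for small $\varepsilon$.*

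*(d) For $V_p^{\rm osc}$ and analytic data, there are constants $R,\rho>0$, independent of $p$ and $\varepsilon$, such that*
$$G_\varepsilon(\bar y_\varepsilon)\le LR^2\tanh^{2p+2}(\varepsilon/\rho).$$

*(e) In cases (b) and (d), all of $[0,\varepsilon_1]$ is admissible for large $p$, and $\bar y\to y$ in $C^1([0,\varepsilon_1])$ as $p\to\infty$. If every secondary cost has a negative derivative along the whole branch, the same is true along the whole continuum for large $p$.*

*Proof:* (a) Differentiating $\nabla F_\varepsilon(y_\varepsilon)=0$ at 0 gives $y_0'=-H^{-1}\omega^\star$. Since $\delta(0)=0$ and $\gamma'(0)\in V$, estimate (8) gives $\bar y_0'=y_0'$. Both statements follow from Taylor's formula and (1).

(b) The territory contains $\gamma(i\varepsilon_1/p)$ for $0\le i<p$. Hence $\delta\le\Lambda/p$, and (7) applies.

In the convex case, $\|y_\varepsilon\|\le\Gamma/\mu$. For a constant schedule, it follows that $\|\partial_\varepsilon\nabla F_\varepsilon(y_\varepsilon)\|\le3\kappa\Gamma$. Therefore $\|y_\varepsilon'\|\le3\kappa\Gamma/\mu$, and $\Lambda\le(1+L/\beta)\,3\kappa\Gamma/\mu\le4\kappa\Gamma/\mu$.

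(c) The function $Q\gamma$ is $C^{p+1}$, and its derivatives of orders $0,\dots,p$ vanish at 0. So $\delta=O(\varepsilon^{p+1})$, and (7) and (3) apply.

Under the independence assumption, let $V$ be any territory of dimension $p$. Let $k\le p+1$ be the first index with $\gamma^{(k)}(0)\notin V$. Then $\delta\sim\|Q\gamma^{(k)}(0)\|\,\varepsilon^k/k!$, and the gap has exact order $\varepsilon^{2k}$ by (7). Finally, $k=p+1$ if and only if $V=V_p^{\rm osc}$.

(d) The curve $\gamma$ is analytic on a compact interval. For some $\rho>0$, it therefore extends holomorphically to
$$\mathcal D=\{z\in\mathbb C:\operatorname{dist}(z,[0,\varepsilon_1])<\rho\},$$
with values in the complexification of $T$ and norm at most some $R$. Let $\varphi$ map $\mathcal D$ conformally onto the unit disc, with $\varphi(0)=0$.

The function $Q\gamma\circ\varphi^{-1}$ is bounded by $R$ and vanishes to order at least $p+1$ at 0. The Schwarz lemma, applied to its scalar products with unit vectors, gives
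$$\|Q\gamma(z)\|\le R\,|\varphi(z)|^{p+1}\qquad(z\in\mathcal D).\tag{11}$$
For $s\in[0,\varepsilon_1]$, the Schwarz–Pick lemma on the disc of center $s$ and radius $\rho$ gives $|\varphi'(s)|\le(1-|\varphi(s)|^2)/\rho$. Integration yields $|\varphi(\varepsilon)|\le\tanh(\varepsilon/\rho)$. Now apply (7).

(e) In both cases $\delta\to0$ uniformly, which gives admissibility. By (7) and (8), it remains to show that $Q\gamma'\to0$ uniformly.

For the nodal territory, $V$ contains the mean value of $\gamma'$ between any two consecutive nodes. Hence, for $p\ge2$, $\|Q\gamma'\|$ is bounded by the modulus of continuity of $\gamma'$ at $2\varepsilon_1/p$. For the osculating territory, the claim follows from (11) and Cauchy's estimate.

Consequently $(\nabla f_j(\bar y_\varepsilon),\bar y_\varepsilon')$ converges uniformly to $(\nabla f_j(y_\varepsilon),y_\varepsilon')$, which proves the last statement. ∎

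**Remark 1.** Part (a) gives the conclusions of [1] for the present game. It needs no convexity beyond Hypothesis 2 and no assumption of smooth dependence. The condition $\theta_V(0)>0$ is replaced by the weaker $\theta_T(0)>0$, without which no feasible $C^1$ path decreases all secondary costs at first order.

**Corollary 1 (Monotone and efficient continuum).** *Consider the convex case, assume (4), and let $0<\eta<\theta_T(0)$. There is a schedule with $\varepsilon_1<1$ such that, for all large $p$, the game with territory $V_p^{\rm nod}$ has the following properties.*

- *Its unique equilibria form a $C^1$ continuum that starts at $x_A^\star$ and ends at a point where $\theta_T<\eta$.*
- *Every secondary cost decreases strictly along the whole continuum.*
- *The excess loss is uniformly $O(p^{-2})$.*

*If the costs and constraints are analytic, the same holds with $V_p^{\rm osc}$, and the excess loss is uniformly geometrically small in $p$.*

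*Proof:* Take the schedule of Theorem 1 for $V=T$, with $\alpha(0)=\alpha^\star$. Apply Theorem 2(b), (d) and (e), together with (3) and the continuity of $\theta_T$. ∎

### 4.2 Examples

In both examples there are no constraints and a single secondary cost $f_B$. We call $d=1-f_B$ the *gain*.

**Test-case 1: eigenmode splitting and osculating splitting.** Let
$$f_A=1+\tfrac12x_1^2+x_2^2,\qquad f_B=1-x_1-x_2+x_1^2+x_2^2,\qquad p=1.$$
The rule of [1] assigns $x_1$ to Player B. Player A replies $x_2=0$, so the primary loss is $d^2/2+O(d^3)$. On the branch, $\sigma=3/2$ and the loss is $d^2/3+O(d^3)$. Hence $E=d^2/6+O(d^3)$: one third of the loss is avoidable.

The osculating territory is spanned by $(1+\beta^{-1},\,\frac12+\beta^{-1})$. By Theorem 2(c), it gives $E=O(d^4)$.

**Test-case 2: quadratic costs.** Let
$$f_A=1+\tfrac12\|x\|^2,\qquad f_B=1-(b,x)+\tfrac12(x,Bx),\qquad\|b\|=1,\quad I\le B\le3I.\tag{12}$$
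The branch is $y_\varepsilon=\varepsilon\,(I+\varepsilon(B-I))^{-1}b$. Its Taylor series may have radius of convergence $1/2$.

Here $V_p^{\rm osc}=\operatorname{Sp}(b,Bb,\dots,B^{p-1}b)$, and Player A always replies $u=0$. So $\bar y_\varepsilon$ is the $p$-th conjugate-gradient iterate for $F_\varepsilon$, started from 0. For condition number $k$, the classical estimate [12] states that $p$ iterations multiply the gap by at most $4\big((\sqrt k-1)/(\sqrt k+1)\big)^{2p}$. We have $k\le1+2\varepsilon$ and $G_\varepsilon(0)\le\varepsilon^2/2$, whence
$$G_\varepsilon(\bar y_\varepsilon)\le8\,(\varepsilon/2)^{2p+2}\qquad(0\le\varepsilon\le1).$$

Comparison with the best multiple of $b$ gives $1-\varepsilon d\le F_\varepsilon(\bar y_\varepsilon)\le1-\varepsilon^2/6$. Thus $d\ge\varepsilon/6$, and
$$E(\bar y_\varepsilon)\le16\,(3d)^{2p+2}\qquad(0\le\varepsilon\le1/2).\tag{13}$$

## 5 Limits of linear territory splitting

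We now show that the orders in Theorem 2 cannot be improved, even within a much wider class of games. In this section there are no constraints, $f_A=1+\frac12\|x\|^2$, and the single secondary cost satisfies
$$f_B(0)=1,\qquad\|\nabla f_B(0)\|=1,\qquad I\le\nabla^2f_B\le3I.\tag{14}$$
In particular, the gain never exceeds $1/2$.

**Definition 4 (Linear game).** A *linear game of territory $p$* uses any splitting $\mathbb R^n=U\oplus V$ with $\dim V=p$, orthogonal or not. Player A minimizes $f_A+q$ over $u\in U$, where $q$ is a quadratic form such that $f_A+q$ is strictly convex on $U$. Player B's cost is arbitrary. The splitting and $q$ may depend on $f_B$, but not on the continuation parameter.

This class contains the game of Section 2 and, when its artificial bounds are inactive, the game of [1].

**Theorem 3 (Lower bounds).** *There is an absolute constant $c_0>0$ such that the following holds for every $p\ge1$.*

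*(a) Some $C^\infty$ function $f_B$ on $\mathbb R^{2p+1}$ satisfies (14) and has the following property. In every linear game of territory $p$, every continuous path of equilibria from 0 to a point of gain at least $1/5$ contains a point with*
$$E\ge c_0/p^2 .$$

*(b) Some quadratic function $f_B$ on $\mathbb R^{p+1}$ satisfies (14) and has the following property. In every linear game of territory $p$, every continuous path of equilibria from 0 to a point of gain $d>0$ contains a point with*
$$E\ge2\,(d/28)^{2p+2}.$$

*Proof:* The best reply of Player A is linear in $v$. Hence all equilibria lie in one subspace $W$ of dimension $p$.

For $t\ge0$, let $x_t$ minimize $f_A+tf_B$. Its gain is nonnegative. If the path reaches a gain at least that of $x_t$, then by continuity it contains a point $x\in W$ with $f_B(x)=f_B(x_t)$. At this point,
$$E(x)\ge f_A(x)-f_A(x_t)=(f_A+tf_B)(x)-(f_A+tf_B)(x_t)\ge\tfrac12\operatorname{dist}(x_t,W)^2 .\tag{15}$$
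It remains to find points $x_t$ that are far from $W$.

(a) Use coordinates $x_0,\dots,x_{2p}$, with basis $e_0,\dots,e_{2p}$. Fix a $C^\infty$ function $\vartheta$ supported in $(-\frac12,\frac12)$, with $\vartheta(0)=1$ and $\vartheta'(0)=0$. Put $\ell=1/(16p)$ and $s_k=\frac18+(k-\frac12)\ell$, and define
$$f_B(x)=1-x_0+\|x\|^2-\tau\ell^2\sum_{k=1}^{2p}\sin\Big(\frac{x_k}\ell\Big)\,\vartheta\Big(\frac{x_0-s_k}\ell\Big).$$
The terms of the sum have disjoint supports, contained in $\frac18<x_0<\frac14$. The Hessian of each term, with its factor $\tau\ell^2$, has norm at most an absolute constant times $\tau$. So (14) holds for some absolute $\tau\in(0,1]$.

Let $\xi_k\in(0,1)$ solve $\xi_k=\tau s_k\cos\xi_k$. Then $\xi_k\ge\tau/16$. Substitution shows that the gradient of $f_A+tf_B$ vanishes at
$$z^k=s_ke_0+\ell\xi_ke_k\qquad\text{for}\qquad t=\frac{s_k}{1-2s_k}.$$
Thus $z^k=x_t$. Its gain is at most $s_k-s_k^2+\ell^2\le\frac3{16}+\frac1{256}<\frac15$, so (15) applies to every $z^k$.

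Let $W'$ be the orthogonal projection of $W$ onto $\operatorname{Sp}(e_1,\dots,e_{2p})$. Then
$$\sum_{k=1}^{2p}\operatorname{dist}(e_k,W')^2=2p-\dim W'\ge p .$$
For some $k$, therefore, $\operatorname{dist}(z^k,W)^2\ge\ell^2\xi_k^2/2$. By (15), we may take $c_0=2^{-18}\tau^2$.

(b) Let $n=p+1$. In (12), take $b_i=n^{-1/2}$ and $B=\operatorname{Diag}(\lambda_i)$, where
$$\lambda_i=2+\cos\frac{(2i-1)\pi}{2n}.$$
Then $x_t=t(I+tB)^{-1}b$, and its gain is at most $(b,x_t)\le t$. So (15) applies for all $t\in[0,d]$.

Let $\nu$ be a unit normal to $W$, and choose $i$ with $|\nu_i|\ge n^{-1/2}$. The function
$$\Pi(t)=(\nu,x_t)\prod_{k=1}^n(1+t\lambda_k)$$
is a polynomial of degree at most $n$.

The numbers $\lambda_k-2$ are the zeros of the Chebyshev polynomial $T_n$. Hence $\prod_{k\ne i}|\lambda_i-\lambda_k|=2^{1-n}|T_n'(\lambda_i-2)|\ge n2^{1-n}$, and
$$|\Pi(-1/\lambda_i)|=|\nu_i|\,b_i\,\lambda_i^{-n}\prod_{k\ne i}|\lambda_i-\lambda_k|\ge2\,(2\lambda_i)^{-n}.$$

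A real polynomial of degree at most $n$ that is bounded by 1 on $[-1,1]$ is bounded by $T_n(|s|)\le(2|s|)^n$ at any real $s$ with $|s|\ge1$. After rescaling to $[0,d]$, the point $-1/\lambda_i$ corresponds to $|s|=1+2/(\lambda_id)$. Since $\lambda_id\le3/2$, we obtain
$$\max_{[0,d]}|\Pi|\ge2\,(4\lambda_i+8/d)^{-n}\ge2\,(d/14)^n .$$

The $\lambda_k$ have mean 2, so $\prod_k(1+t\lambda_k)\le(1+2t)^n\le2^n$ on $[0,d]$. Hence $\operatorname{dist}(x_t,W)=|(\nu,x_t)|\ge2(d/28)^n$ for some $t\in[0,d]$, and (15) concludes. ∎

**Remark 2.** These bounds match Theorem 2 in order.

For the problems in (a), Theorem 2(b) and (3) give $E\le864/p^2$ on $0\le\varepsilon\le1/2$. At $\varepsilon=1/2$ the branch is at $e_0/3$, where the gain is $2/9$. So the nodal continuum does reach the gain $1/5$ when $p$ is large.

For the problems in (b), the lower bound $2(d/28)^{2p+2}$ is to be compared with the upper bound $16(3d)^{2p+2}$ in (13). The exponent $2p+2$ cannot be raised, and the worst-case convergence in $p$ cannot be faster than geometric. We do not claim that the constants or the geometric ratio are optimal.

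## 6 Conclusion

For the game of Section 2, the infinitesimal theorem of [1] has been strengthened in two ways.

- In the convex case, and for any orthogonal splitting that meets the condition of [1], the continuum is unique and computable by alternating best replies. With a suitable fix and schedule, it reduces every secondary cost until the partial gradients are nearly Pareto-stationary.
- Along a regular branch, a fixed territory of at most $p$ variables follows the Pareto front with a gap of order $p^{-2}$ for $C^2$ data, and geometrically small for analytic data, once $p$ is large. For $C^{p+2}$ data, it achieves the order $\varepsilon^{2p+2}$ at the start. No linear game improves these orders in the worst case.

Outside the convex case the equilibria are local, and the analysis stops where the branch degenerates or the constraints cease to define a graph. The schedule of Theorem 1 and the nodal territory use information away from $x_A^\star$, while the osculating territory uses derivatives of high order. Inequality constraints are not treated.
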